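# How many mean square derivatives can be counted from $n$ observations of a Gaussian process?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a zero-mean stationary Gaussian process with an unknown number $r_0\le p_n$ of mean square derivatives, observed without noise at $n$ times. We determine how fast $p_n$ may grow if $r_0$ is to be recovered exactly. For Matérn processes with unknown variance, unknown range in a prescribed interval, and Hölder index in a compact subinterval of $]0,1[$, the critical order is $n^{5/4}$. Above it every estimator fails, even if the times are chosen sequentially on the whole line. For every sequence of fixed designs in $[0,1]$, we compute the asymptotic minimax probability of error and construct an estimator that attains it. When the Hölder index is known, this probability is $2\Phi\big(-n^{5/2}/(16\sqrt2\,p_n^2)\big)+o(1)$, whatever the design. If the spectral density is only known to be within a constant factor of such a Matérn density, the critical order for equidistant designs drops to $n$, and no other design improves it.

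*MSC:* 62M09; 60G15; 62C20; 41A17

*Keywords:* Inference for Gaussian processes; Mean square derivatives; Matérn covariance; Minimax lower bounds; Exponential sums

## 1. Introduction

Let $X$ be a real Gaussian process with exactly $r_0$ derivatives in quadratic mean, the last one having Hölder index $\beta_0$. Blanke and Vial [1] showed that $r_0$ can be recovered from one discretely observed path. Their estimator examines interpolation errors of degrees $1,\dots,p_n$, where $p_n$ is an iterated logarithm of the sample size $n$, and their exponential bound concerns a fixed process. We ask how far this range can be extended: for which $p_n$ can the order be found uniformly over $r_0\le p_n$?

Estimators of a fixed smoothness have been built from quadratic variations [8,2,3,10] and from the likelihood [9]. A general efficiency theory for spectral densities with power-law decay is given in [4]. For the squared exponential covariance, which is the infinitely smooth limit of the Matérn family, maximum likelihood is studied in [15,12]. Information about the Matérn smoothness has been explored numerically in [13, Section 6.6] and [5], and the simulations of [14] suggest a ceiling, depending on the sampling, above which its values can no longer be told apart. To our knowledge, neither the order of such a ceiling nor an estimator valid up to it was known.

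Since $n$ observations provide no divided difference of order $n$, one might expect the answer to be at most linear in $n$. We prove that it is linear for a nonparametric class of stationary processes. In the Matérn family, however, *one can count more derivatives than there are observations*: the critical order is $n^{5/4}$. Moreover, the transition has an explicit Gaussian profile, the same for all fixed designs in $[0,1]$.

Section 2 describes the processes and the designs. Section 3 contains the lower bound for sequential designs, the estimator and its exact risk, and the nonparametric result. Proofs are gathered in Section 4.

## 2. The general framework

### 2.1. Assumptions

Throughout, $X$ is a measurable, zero-mean, stationary Gaussian process with covariance $\int e^{\mathrm iu(s-t)}\varphi(u)\,du$. For $\theta=(\sigma,\ell,\gamma)$ with $\sigma,\ell>0$ and $\gamma\in\,]1/2,\infty]$, set
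$$\varphi_\theta(u)=\sigma^2w_\gamma(\ell u),\qquad w_\gamma(x)=\Big(1+\frac{x^2}{2\gamma}\Big)^{-\gamma},\qquad w_\infty(x)=e^{-x^2/2}.$$
Note that $w_\gamma$ decreases with $\gamma$. We fix $a>1$ and $0<\beta_-\le\beta_+<1$, and write $b=\beta_+-\beta_-$ and $\bar\beta=(\beta_-+\beta_+)/2$. For $p\le\infty$, let $\Theta(p)$ be the set of $\theta$ such that
$$\gamma=r_0+\beta_0+\tfrac12,\qquad r_0\in\mathbb N_0,\quad r_0\le p,\qquad\beta_0\in[\beta_-,\beta_+],\qquad a^{-1}\le\ell\le a(r_0+1).$$

**Assumption 2.1 (A2.1).** $\varphi=\varphi_\theta$ for an unknown $\theta\in\Theta(p)$.

**Assumption 2.2 (A2.2).** For a given $\kappa>1$, one has $\kappa^{-1}\varphi_\theta\le\varphi\le\kappa\varphi_\theta$ for an unknown $\theta\in\Theta(p)$.

In both cases $X$ has exactly $r_0$ mean square derivatives. By [1, Example 3], a process satisfying A2.1 belongs to the class $\mathcal H(r_0,\beta_0)$ of that paper. The interval allowed for $\ell$ covers the two usual normalizations, provided $a$ is large enough.

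**Example 1** (*Fixed damping rate*). The density $(\alpha^2+u^2)^{-\gamma}$ corresponds to $\ell=\sqrt{2\gamma}/\alpha$. For $\beta_0=1/2$, the process is white noise passed through $r_0+1$ identical Ornstein–Uhlenbeck filters, and the problem is to count the filters.

**Example 2** (*Fixed correlation length*). If $\ell$ is fixed and $r_0\to\infty$, the correlation function tends to $\exp(-t^2/(2\ell^2))$.

### 2.2. The sampling scheme

A *fixed design* is any set of times $0\le t_1<\dots<t_n\le1$, which may change with $n$. No condition is put on the spacings, so the regular sequences of [1] are included.

In a *sequential design*, each $t_k\in\mathbb R\setminus\{t_1,\dots,t_{k-1}\}$ is a measurable function of the previous observations and of an auxiliary random variable independent of $X$.

Observations are always exact. Their law under $\varphi_\theta$ is denoted by $\mathbb P_\theta$, and $d_{TV}(P,Q)=\sup_A|P(A)-Q(A)|$.

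## 3. Main results

### 3.1. A lower bound for sequential designs

**Theorem 3.1.** *There is an absolute constant $C$ such that, for every sequential design of size $n$, all $\sigma,\ell>0$ and all $\gamma,\gamma'\in[10n,\infty]$,*
$$d_{TV}\big(\mathbb P_{(\sigma,\ell,\gamma)},\mathbb P_{(\sigma,\ell,\gamma')}\big)\le C\,n^{5/2}\Big|\frac1\gamma-\frac1{\gamma'}\Big|.\tag{3.1}$$
*In particular, if $p_n/n^{5/4}\to\infty$, then for all sequential designs and all estimators $\tilde r_n$,*
$$\sup_{\theta\in\Theta(p_n)}\mathbb P_\theta(\tilde r_n\ne r_0)\to1.$$

**Remark 3.1.** The exponent can be explained informally. One has $\ln w_\gamma(x)=-x^2/2+x^4/(8\gamma)-\cdots$, and $n$ observations only detect frequencies $|x|\lesssim\sqrt n$. Adding one derivative therefore changes each of $n$ variances by a relative amount of order $n^2/\gamma^2$. This is detectable when it exceeds $n^{-1/2}$.

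### 3.2. Estimation of $r_0$ and exact minimax risk

Consider a sequence of fixed designs. Our estimator has two steps.

*Step 1: small orders.* As in [1,3], we look for the first order at which a difference becomes large. For $n\ge2q$, choose $j$ with $t_{j+q}-t_j\le2q/n$. Let $D_k=k!\,X[t_j,\dots,t_{j+k}]$, where brackets denote divided differences, and set
$$\check r_{n,q}=\min\big\{k\in\{1,\dots,q\}:|D_k|>|D_0|\ln n\big\}-1,$$
with $\check r_{n,q}=q$ if the set is empty. By Lemma 4.3 and a diagonal argument, we may fix integers $q_n\to\infty$, $q_n\le n/2$, such that
$$\sup_{\theta\in\Theta(\infty)}\mathbb P_\theta\big(\check r_{n,q_n}\ne\min(r_0,q_n)\big)\to0.\tag{3.2}$$

*Step 2: large orders.* For $2\le k\le n$, let $Y_k$ be the vector of the $\lfloor k/2\rfloor$ divided differences of order $\lceil k/2\rceil$ built on consecutive points among $t_1,\dots,t_k$. Put
$$T_k(\theta)=\lfloor k/2\rfloor^{-1}\,Y_k^\top\operatorname{Cov}_\theta(Y_k)^{-1}Y_k .$$
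A *candidate* is a triple $\theta$ with rational coordinates, $\ell>1/(2a)$ and $\gamma>q_n$. It is *accepted* if
$$|\ln T_k(\theta)|\le k^{-2/5}\quad\text{for all }k\ge2\text{ with }\sqrt{q_n}\le k\le\min(n,\gamma/10).\tag{3.3}$$
In a fixed enumeration, take the first accepted candidate whose log-likelihood is within $1/n$ of the supremum over accepted candidates. Call its third coordinate $\widehat\gamma_n$. If there is none, put $\widehat\gamma_n=q_n$.

Finally, let $\widehat r_n=\check r_{n,q_n}$ if $\check r_{n,q_n}<q_n$. Otherwise, let $\widehat r_n$ be the integer nearest to $\widehat\gamma_n-\frac12-\bar\beta$. This estimator uses no upper bound on $r_0$.

**Proposition 3.1.** *Consider any sequence of fixed designs, and true parameters $\theta_n=(\sigma_n,\ell_n,\gamma_n)\in\Theta(\infty)$ with $\gamma_n>q_n$.*

(i) *If $\gamma_n\le n^{7/6}$, then $\widehat\gamma_n-\gamma_n\to0$ in probability.*

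(ii) *If $\gamma_n/n\to\infty$ and $\gamma_n/n^{5/2}\to0$, then*
$$\frac{n^{5/2}}{\gamma_n^2}(\widehat\gamma_n-\gamma_n)\xrightarrow{\ d\ }\mathcal N(0,128).$$

To state the main result, let $\Phi$ be the standard normal distribution function and
$$\Psi(\rho)=\Phi\Big(-\frac{(1-b)\rho}{16\sqrt2}\Big)+\Phi\Big(-\frac{(1+b)\rho}{16\sqrt2}\Big),\qquad\rho\in[0,\infty].$$

**Theorem 3.2.** *For every sequence of fixed designs and every sequence of integers $p_n\ge1$,*
$$\inf_{\tilde r_n}\ \sup_{\theta\in\Theta(p_n)}\mathbb P_\theta(\tilde r_n\ne r_0)=\Psi\Big(\frac{n^{5/2}}{p_n^2}\Big)+o(1),$$
*where the infimum is over all estimators. The maximal risk of $\widehat r_n$ has the same expansion. In particular, uniformly consistent estimation under A2.1 is possible if and only if $p_n=o(n^{5/4})$.*

**Remark 3.2.** (1) If $\beta_0$ is known, an asymptotic error of 5% corresponds to $p_n\approx0.15\,n^{5/4}$. Clustering the design points does not change this constant.

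(2) There is a second threshold at $n^{5/2}$. For $n^{5/4}\ll r_0\ll n^{5/2}$ exact recovery is impossible, but $\widehat r_n/r_0\to1$ in probability by Proposition 3.1. For $r_0\gg n^{5/2}$, (3.1) with $\gamma'=\infty$ shows that $X$ cannot even be distinguished from a process with analytic paths.

### 3.3. Spectral densities known up to a bounded factor

Let $R_n^\kappa(p)$ be the minimax probability of error for $r_0$ under A2.2.

**Theorem 3.3.** *Let $\kappa>1$.*

(i) *There is a constant $C_\kappa$ such that, for every sequential design and all $p\ge C_\kappa n$,*
$$R_n^\kappa(p)\ge\tfrac12-\kappa\sqrt n\,e^{-n}.$$

(ii) *If $t_j=j/n$ and $p_n=o(n)$, then $R_n^\kappa(p_n)\to0$.*

Thus any fixed multiplicative uncertainty on the spectral density, however small, lowers the critical order from $n^{5/4}$ to $n$.

## 4. Auxiliary results and proofs

### 4.1. Auxiliary results

The letters $c,C$ denote positive constants that depend neither on $n$ nor on the design. Inequalities between symmetric matrices are in the sense of quadratic forms, and $\|\cdot\|$ applied to a matrix is the operator norm. We constantly use
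$$\operatorname{Var}\Big(\sum_jc_jX(t_j)\Big)=\int\Big|\sum_jc_je^{\mathrm iut_j}\Big|^2\varphi(u)\,du.\tag{4.1}$$
With $x=\ell u$ and $\varepsilon=1/\gamma$, we have $w_\gamma=e^{-Q}$, where $Q(x)=\int_0^{x^2/2}(1+\varepsilon v)^{-1}dv$. Hence
$$\frac{\partial\ln\varphi_\theta}{\partial\ln\ell}=-U(x),\qquad\frac{\partial\ln\varphi_\theta}{\partial\varepsilon}=V(x),\tag{4.2}$$
where
$$U(x)=\frac{x^2}{1+\varepsilon x^2/2}\le x^2,\qquad V(x)=\int_0^{x^2/2}\frac{v\,dv}{(1+\varepsilon v)^2}\le\frac{x^4}8.$$

We recall the Turán–Nazarov inequality [11]. There is an absolute constant $A\ge1$ such that, if $h(x)=\sum_{j=1}^kc_je^{\mathrm i\tau_jx}$ with $c_j\in\mathbb C$ and $\tau_j\in\mathbb R$, and if $E$ is a subset of positive measure of an interval $I$, then
$$\sup_I|h|\le\big(A|I|/|E|\big)^{k-1}\sup_E|h|.\tag{4.3}$$
For the Gaussian weight, a tail bound like (i) below was derived from Turán's lemma by Erdélyi, Musco and Musco [6, Theorem 1].

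**Lemma 4.1.** *Let $h\ne0$ be as above and $\gamma\in[10k,\infty]$. Let $\mu$ be the probability measure with density proportional to $|h|^2w_\gamma$.*

(i) *For absolute constants $B\ge1$ and $C$,*
$$\int_{|x|>B\sqrt k}(x^2/k)^6\,d\mu\le e^{-k},\qquad\int(1+x^2/k)^6\,d\mu\le C.$$

(ii) *If all $|\tau_j|\le2a$ and $h$ has a zero of order at least $k/2$ at the origin, then $\mu(|x|\le\delta\sqrt k)\le1/2$, where $\delta\in\,]0,1]$ depends only on $a$.*

**Proof.** Put $g(y)=h(\sqrt k\,y)$, normalized so that $\int|g(y)|^2w_\gamma(\sqrt k\,y)\,dy=1$. Since $w_\gamma\ge w_\infty$, we have $\int_{-1}^1|g|^2\le e^{k/2}$. So $|g|^2\le e^{k/2}$ on a subset of $[-1,1]$ of measure at least 1, and (4.3) gives
$$|g(y)|^2\le C_0^k(1+y^2)^k,\qquad y\in\mathbb R.\tag{4.4}$$
Also $w_\gamma(\sqrt k\,y)\le(1+y^2/20)^{-10k}$. Therefore
$$y^{12}|g(y)|^2w_\gamma(\sqrt k\,y)\le C_1^k(1+y^2)^{6-9k}\le C_1^k(1+y^2)^{-2k-1}.$$
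The integral over $|y|>B$ is at most $\pi(C_1B^{-4})^k$. Taking $B$ large proves (i).

For (ii), the function $g(z)e^{2\mathrm ia\sqrt k\,z}(z+\mathrm i)^{-k}$ is holomorphic and bounded on the closed upper half-plane. By (4.4) and the Phragmén–Lindelöf principle, its modulus there is at most $C_0^{k/2}$. The lower half-plane is treated symmetrically. Thus $|g(z)|^2\le C_2^k$ for $|z|\le1$, with $C_2=4C_0e^{4a}$. Schwarz's lemma then gives $|g(y)|^2\le(C_2|y|)^k$ for $|y|\le1$. The mass in question is at most $2\delta(C_2\delta)^k$, and we take $\delta=\min(1/4,1/C_2)$. $\square$

The next lemma converts a bound valid for all deterministic times into a bound for sequential designs.

**Lemma 4.2.** *Let $(\varphi_s)_{s\in[0,1]}$ be positive spectral densities. Suppose that, for any $n$ distinct real times, the covariance matrix $\Sigma_s$ is $C^1$ in $s$ and satisfies $-\lambda\Sigma_s\le\partial_s\Sigma_s\le\lambda\Sigma_s$. Then, for every sequential design of size $n$, the laws of the observations satisfy $d_{TV}(P_0,P_1)\le\lambda\sqrt n$.*

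**Proof.** We condition on the auxiliary variable. Multiplying the successive conditional densities, the density of the observations at $y\in\mathbb R^n$ is the $\mathcal N(0,\Sigma_s)$ density, with $\Sigma_s$ computed at the times generated by $y$.

Write $\Sigma_s=LL^\top$ for the Cholesky factorization, and put $z=L^{-1}y$ and $M=L^{-1}(\partial_s\Sigma_s)L^{-\top}$. Then $\|M\|\le\lambda$. Let $\mathcal F_k$ be generated by the first $k$ observations. Under $P_s$, the innovation $z_k$ is standard normal and independent of $\mathcal F_{k-1}$. Since $L$ is triangular, $M_{jk}$ is $\mathcal F_{\max(j,k)-1}$-measurable. The score is
$$S=\tfrac12(z^\top Mz-\operatorname{tr}M)=\sum_k\Big\{\tfrac12M_{kk}(z_k^2-1)+m_kz_k\Big\},\qquad m_k=\sum_{j<k}M_{kj}z_j.$$
For $j\ge k$ we have $\mathrm E(M_{kj}z_j\mid\mathcal F_{k-1})=0$, so $m_k=\mathrm E((Mz)_k\mid\mathcal F_{k-1})$. By orthogonality of martingale differences and Jensen's inequality,
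$$\mathrm ES^2=\sum_k\mathrm E\big(\tfrac12M_{kk}^2+m_k^2\big)\le\tfrac12n\lambda^2+\mathrm E|Mz|^2\le\tfrac32n\lambda^2.$$
We conclude with $d_{TV}(P_0,P_1)\le\frac12\int_0^1\mathrm E_s|S|\,ds$. $\square$

The remaining lemmas concern fixed designs. For nondegenerate centered Gaussian variables $W,W'$, whatever their dependence,
$$\mathrm E\,\Big|\ln\frac{|W|}{|W'|}-\frac12\ln\frac{\operatorname{Var}W}{\operatorname{Var}W'}\Big|\le C,\tag{4.5}$$
because the variable inside is a difference of two variables distributed as $\ln|\mathcal N(0,1)|$.

**Lemma 4.3.** *For each fixed $q$, $\ \sup_{\theta\in\Theta(\infty)}\mathbb P_\theta\big(\check r_{n,q}\ne\min(r_0,q)\big)\to0$.*

**Proof.** By the Hermite–Genocchi formula, $\operatorname{Var}D_k=\int u^{2k}|\chi_k(u)|^2\varphi_\theta(u)\,du$, where $\chi_k$ is the characteristic function of a probability measure on $[t_j,t_{j+q}]$. If $k\le\min(r_0,q)$, then
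$$\frac{\operatorname{Var}D_k}{\operatorname{Var}D_0}\le a^{2k}\,\frac{\int x^{2k}w_{k+\beta_-+1/2}(x)\,dx}{\int w_\infty(x)\,dx}\le C(q).$$
If $k=r_0+1\le q$, then $(\ell,\gamma)$ lies in a compact set. Moreover $|\chi_k(u)|\ge1/2$ for $|u|\le n/(2q)$. For large $n$, the same ratio is thus at least
$$c(q)\int_1^{n/(2q)}u^{1-2\beta_+}du\ge c'(q)\,n^{2-2\beta_+}.$$
Apply (4.5) and Markov's inequality to each of these finitely many $k$. $\square$

The following deterministic statement localizes all accepted candidates at once.

**Lemma 4.4.** *There are $\eta\in\,]0,1[$, $K_0$ and $C$, depending only on $a$, with the following property. Let $K$ be an integer with $K_0\le K\le n$, and let $\theta,\theta'$ satisfy $\ell,\ell'\ge1/(2a)$ and $\gamma,\gamma'\ge10K$. If $|\ln T_k(\theta)|$ and $|\ln T_k(\theta')|$ are at most $k^{-2/5}$ for all $k\in[\eta^2K,K]$, then*
$$\Big|\ln\frac{\sigma'^2}{\sigma^2}\Big|+K\Big|\ln\frac{\ell'}\ell\Big|+K^2\Big|\frac1{\gamma'}-\frac1\gamma\Big|\le CK^{-2/5}.\tag{4.6}$$

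**Proof.** Fix such a $k$. The ratio $T_k(\theta)/T_k(\theta')$ lies between the extreme eigenvalues of $\operatorname{Cov}_\theta(Y_k)^{-1}\operatorname{Cov}_{\theta'}(Y_k)$. It therefore equals $\operatorname{Var}_{\theta'}W/\operatorname{Var}_\theta W$ for some nonzero combination $W=\sum_{j\le k}c_jX(t_j)$ of the components of $Y_k$, the coefficients being treated as constants. Since $W$ annihilates polynomials of degree less than $k/2$, the sum $h(u)=\sum c_je^{\mathrm iut_j}$ has a zero of order at least $k/2$ at 0.

Join $\theta$ to $\theta'$ by a path $\theta_s$ that is affine in $(\ln\sigma^2,\ln\ell,1/\gamma)$, with increments $\Delta_0,\Delta_1,\Delta_2$. Let $\mu_s$ have density proportional to $|h(x/\ell_s)|^2w_{\gamma_s}(x)$. By (4.1) and (4.2),
$$\ln\frac{\operatorname{Var}_{\theta'}W}{\operatorname{Var}_\theta W}=\Delta_0-\Delta_1\int_0^1\!\!\int U\,d\mu_s\,ds+\Delta_2\int_0^1\!\!\int V\,d\mu_s\,ds,$$
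where $U,V$ are taken at $\varepsilon=1/\gamma_s$. These two functions increase with $|x|$. At $|x|=\delta\sqrt k$ they are at least $\delta^2k/2$ and $\delta^4k^2/16$ respectively. The two parts of Lemma 4.1 thus give
$$ck\le\int U\,d\mu_s\le Ck,\qquad ck^2\le\int V\,d\mu_s\le Ck^2.$$

Take $K_0=2\eta^{-2}$ and $k=\lceil\eta^iK\rceil$ for $i=0,1,2$. We obtain
$$\big|\Delta_0-\eta^im_i\,K\Delta_1+\eta^{2i}m_i'\,K^2\Delta_2\big|\le2(\eta^2K)^{-2/5},\qquad i=0,1,2,$$
where $m_i,m_i'$ lie in a compact subset of $]0,\infty[$ that does not depend on $\eta$. The determinant of this system in $(\Delta_0,K\Delta_1,K^2\Delta_2)$ is $\eta\,m_1m_0'+O(\eta^2)$. For a fixed small $\eta$ the inverse matrix is bounded, which proves (4.6). $\square$

We turn to the likelihood. Let $\theta_n=(\sigma_n,\ell_n,\gamma_n)$ satisfy
$$\ell_n\ge1/a,\qquad\gamma_n/n\to\infty.\tag{4.7}$$
We use the coordinates $\xi=(\xi_0,\xi_1,\xi_2)=(\ln\sigma^2,\ n\ln\ell,\ n^2/\gamma)$. Let $\Sigma$ be the covariance matrix of the sample, and let $A_i=\Sigma^{-1/2}(\partial_{\xi_i}\Sigma)\Sigma^{-1/2}$, evaluated at $\theta_n$.

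The limiting information does not depend on the design. We show this by proving that the exponentials $e^{\mathrm iut_j}$ span a space of nearly minimal energy for the harmonic oscillator. This reduces the computation to the classical one for Hermite functions, which underlies the semicircle law (see [7]).

**Lemma 4.5.** *Under (4.7),*
$$J_n:=\Big(\frac{\operatorname{tr}(A_iA_j)}{2n}\Big)_{0\le i,j\le2}\longrightarrow J=\frac12\begin{pmatrix}1&-1&1/4\\-1&2&-5/8\\1/4&-5/8&7/32\end{pmatrix}.$$
*The matrix $J$ is positive definite, and the last diagonal entry of $J^{-1}$ is $128$.*

**Proof.** Write $w=w_{\gamma_n}=e^{-Q}$, $\varepsilon=1/\gamma_n$ and $\tau_j=t_j/\ell_n\in[0,a]$. Let $h_1,\dots,h_n$ be obtained from $e^{\mathrm i\tau_1x},\dots,e^{\mathrm i\tau_nx}$ by Gram–Schmidt orthonormalization in $L^2(w)$. Let $P$ be the orthogonal projection of $L^2(\mathbb R)$ onto the span of the functions $f_j=h_j\sqrt w$.

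By (4.1) and (4.2), the $A_i$ represent the operators $PG_iP$ in one orthonormal basis of the range of $P$. Here $G_0,G_1,G_2$ are the multiplications by $1$, $-U/n$ and $V/n^2$.

(a) *An energy bound.* Put $d_{ij}=\langle h_j',h_i\rangle_w$. Differentiation preserves the span of $h_1,\dots,h_j$, so $d_{ij}=0$ for $i>j$, and $|d_{jj}|=\tau_j$. Integration by parts gives $d_{ij}=\langle h_j,Q'h_i-h_i'\rangle_w$ and
$$\|Q'h_i-h_i'\|_w^2=\|h_i'\|_w^2+\int Q''|h_i|^2w\le\|h_i'\|_w^2+1,$$
since $Q''\le1$. Bessel's inequality yields $\sum_j|d_{ij}|^2\le\sum_{l\le i}|d_{li}|^2+1$. Summing over $i\le k$ and cancelling the common terms, we get $\sum_{i\le k<j}|d_{ij}|^2\le k$. The choice $k=j-1$ shows that
$$\|h_j'\|_w^2\le j-1+a^2.$$
Next, $h_j'\sqrt w=f_j'+Q'f_j/2$. Another integration by parts gives
$$\int\Big(|f_j'|^2+\frac{x^2}4|f_j|^2\Big)=\|h_j'\|_w^2+\int\Big(\frac{Q''}2+\frac{x^2-Q'^2}4\Big)|f_j|^2.$$
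We have $x^2-Q'^2\le\varepsilon x^4$, and $\int x^4|f_j|^2\le Cn^2$ by Lemma 4.1. Hence
$$\sum_{j=1}^n\int\Big(|f_j'|^2+\frac{x^2}4|f_j|^2\Big)\le\frac{n^2}2+a^2n+C\varepsilon n^3=\frac{n^2}2+o(n^2).\tag{4.8}$$

(b) *Comparison with Hermite functions.* The operator $-d^2/dx^2+x^2/4$ has an orthonormal basis of eigenfunctions $(\psi_m)_{m\ge0}$, with eigenvalues $m+\frac12$, and
$$x\psi_m=\sqrt{m+1}\,\psi_{m+1}+\sqrt m\,\psi_{m-1}.\tag{4.9}$$
Put $\pi_m=\|P\psi_m\|^2\in[0,1]$, so that $\sum\pi_m=n$. The left side of (4.8) equals $\sum(m+\frac12)\pi_m$. Consequently
$$\sum_m\big|m+\tfrac12-n\big|\,\big|\pi_m-\mathbb I_{\{m<n\}}\big|=\sum_m\big(m+\tfrac12\big)\pi_m-\frac{n^2}2=o(n^2).$$
Separate the indices with $|m+\frac12-n|\le\zeta n$ from the others, and let $\zeta\to0$ after $n\to\infty$. This gives $\sum_m|\pi_m-\mathbb I_{\{m<n\}}|=o(n)$. If $\Pi$ denotes the projection onto the span of $\psi_0,\dots,\psi_{n-1}$, then in Hilbert–Schmidt norm
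$$\|P-\Pi\|_{HS}^2=2\sum_{m<n}(1-\pi_m)=o(n).\tag{4.10}$$

(c) *The traces.* Put $y=x/\sqrt n$ and $(g_0,g_1,g_2)=(1,-y^2,y^4/8)$. Then $|G_i|\le|g_i|$, and $G_i-g_i\to0$ uniformly for bounded $y$, because $\varepsilon n\to0$.

For $M\ge1$ let $g_i^M=g_i\mathbb I_{\{|y|\le M\}}$. The norms $\|y^6P\|$ and $\|y^6\Pi\|$ are bounded, by Lemma 4.1 and (4.9) respectively. Thus
$$\|(G_i-g_i^M)P\|\le CM^{-2}+o(1),\qquad\|(g_i-g_i^M)\Pi\|\le CM^{-2}.$$
By (4.10), $\|Pg_i^MP-\Pi g_i^M\Pi\|_{HS}=o(\sqrt n)$ for fixed $M$. Since $P$ and $\Pi$ have rank $n$, letting $M\to\infty$ gives $\|PG_iP-\Pi g_i\Pi\|_{HS}=o(\sqrt n)$.

Finally, with $l=i+j$, relation (4.9) gives
$$\frac1n\operatorname{tr}(\Pi y^{2i}\Pi y^{2j}\Pi)=\frac1n\sum_{m<n}\binom{2l}l\Big(\frac mn\Big)^l+O\Big(\frac1n\Big)\to\frac1{l+1}\binom{2l}l.$$
These limits are $1,1,2,5,14$, which gives $J$. All three leading principal minors of their Hankel matrix equal 1. Hence $J$ is positive definite, and the last diagonal entry of $J^{-1}$ is $2\cdot8^2$. $\square$

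For $v=(v_0,v_1,v_2)$, let $\theta_n(v)$ be the parameter with coordinates $\xi(\theta_n)+v/\sqrt n$. It is defined when $v_2>-n^{5/2}/\gamma_n$, and its third coordinate $\gamma$ satisfies
$$v_2=n^{5/2}(1/\gamma-1/\gamma_n).$$
Let $\Sigma(v)$ be the corresponding covariance matrix, and $\Lambda_n(v)$ the log-likelihood ratio of $\theta_n(v)$ to $\theta_n$.

**Lemma 4.6.** *Assume (4.7) and fix $C'>0$. Uniformly over the $v$ with $|v|\le C'n^{1/10}$ for which $\theta_n(v)$ is defined, one has for large $n$*
$$e^{-C|v|/\sqrt n}\,\Sigma(0)\le\Sigma(v)\le e^{C|v|/\sqrt n}\,\Sigma(0)\tag{4.11}$$
*and, under $\mathbb P_{\theta_n}$,*
$$\Lambda_n(v)=v^\top Z_n-\tfrac12v^\top J_nv+o_P(1),\qquad Z_n\xrightarrow{\ d\ }\mathcal N(0,J).\tag{4.12}$$

**Proof.** For large $n$, all parameters involved have $\gamma\ge10n$. The integral formula for $Q$ gives $|(x\partial_x)^i\partial_\varepsilon^jQ|\le Cx^{2j+2}$ for $i+j\le3$. On functions of $x=\ell u$ and $\varepsilon$, we have $\partial_{\xi_1}=n^{-1}x\partial_x$ and $\partial_{\xi_2}=n^{-2}\partial_\varepsilon$. So every $\xi$-derivative $\partial^I$ of order $m\le3$ satisfies
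$$|\partial^I\varphi_\theta|\le C(1+x^2/n)^{2m}\varphi_\theta.$$
By (4.1) and Lemma 4.1, $-C\Sigma\le\partial^I\Sigma\le C\Sigma$ at each of these parameters. Integrating the first-order bound gives (4.11).

With $\Delta=v/\sqrt n$, Taylor's formula now gives $\Sigma(0)^{-1/2}\Sigma(v)\Sigma(0)^{-1/2}=I+E$, where
$$E=\sum_i\Delta_iA_i+\tfrac12\sum_{i,j}\Delta_i\Delta_jA_{ij}+O(|\Delta|^3)$$
in operator norm. The matrices $A_i,A_{ij}$ have bounded norms and do not depend on $v$. Let $z\sim\mathcal N(0,I)$ be the sample multiplied by $\Sigma(0)^{-1/2}$. Then
$$\begin{aligned}\Lambda_n(v)&=-\tfrac12\ln\det(I+E)-\tfrac12z^\top\big((I+E)^{-1}-I\big)z\\&=\tfrac12(z^\top Ez-\operatorname{tr}E)+\tfrac14\operatorname{tr}E^2-\tfrac12z^\top E^2z+O\big((n+|z|^2)|\Delta|^3\big).\end{aligned}$$
For each of the finitely many matrices $M=A_{ij}$ and $M=A_iA_j$, we have $z^\top Mz-\operatorname{tr}M=O_P(\sqrt n)$. This yields the expansion in (4.12), with
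$$Z_{n,i}=\frac{z^\top A_iz-\operatorname{tr}A_i}{2\sqrt n}.$$
Since $|\Delta|\le C'n^{-2/5}$, the remainder is uniformly $O_P(n^{1/2-4/5}+n^{1-6/5})$.

The covariance matrix of $Z_n$ is $J_n$. After diagonalization, any fixed linear combination of its components has the form $n^{-1/2}\sum_j\lambda_j(\zeta_j^2-1)$, with bounded $\lambda_j$ and independent standard normal $\zeta_j$. Lyapunov's theorem and Lemma 4.5 complete the proof. $\square$

### 4.2. Proof of Theorem 3.1

Interpolate linearly between $1/\gamma$ and $1/\gamma'$. By (4.1), (4.2) and Lemma 4.1(i), which puts no restriction on the times, Lemma 4.2 applies with $\lambda=Cn^2|1/\gamma-1/\gamma'|$. This gives (3.1).

Now let $p_n/n^{5/4}\to\infty$ and fix $N$. Take $\sigma=\ell=1$, $\beta_0=\beta_-$ and $r_0\in\{p_n-N,\dots,p_n\}$. By (3.1), the distances between these $N+1$ laws tend to 0. So any estimator succeeds with probability at most $1/(N+1)+o(1)$ under one of them. Let $N\to\infty$. $\square$

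### 4.3. Proof of Proposition 3.1

Under $\theta_n$, the variable $\lfloor k/2\rfloor T_k(\theta_n)$ is chi-square with $\lfloor k/2\rfloor$ degrees of freedom. Hence
$$\mathbb P_{\theta_n}\big(|\ln T_k(\theta_n)|>\tfrac12k^{-2/5}\big)\le2\exp(-ck^{1/5}).$$
Let $\Omega_n$ be the event that $\theta_n$ satisfies (3.3) with the right side halved. Since $q_n\to\infty$, we have $\mathbb P_{\theta_n}(\Omega_n)\to1$. We work on $\Omega_n$, with $n$ large.

By continuity, candidates close enough to $\theta_n$ are accepted. For any accepted $\theta$, put
$$\gamma_*=\min(\gamma,\gamma_n),\qquad K=\lfloor\min(n,\gamma_*/10)\rfloor.$$
Then $K\ge q_n/11$ and $\eta^2K\ge\sqrt{q_n}$, so (4.6) holds for the pair $(\theta_n,\theta)$. In particular
$$|1/\gamma-1/\gamma_n|\le CK^{-12/5}.\tag{4.13}$$
For fixed $n$, (4.6) also confines $(\ln\sigma,\ln\ell,1/\gamma)$ to a compact subset of $\mathbb R^2\times[0,1]$, on which $\Sigma$ is continuous and invertible. So the likelihood is bounded on the accepted candidates, and $\widehat\gamma_n$ comes from one of them.

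(i) Either $K=n$ or $\gamma_*\le11K$, so $\gamma_*\le11K^{7/6}$. By (4.13), $\gamma/\gamma_n\to1$ uniformly over accepted candidates. Then
$$|\gamma-\gamma_n|\le C\gamma_*^2K^{-12/5}\le CK^{-1/15}\to0.$$

(ii) Suppose an accepted candidate has $K<n$. Then $\gamma\le11K$ and $\gamma\le\gamma_n/2$, so $1/\gamma-1/\gamma_n\ge1/(22K)$. This contradicts (4.13). Hence $K=n$, and by (4.6) every accepted candidate is of the form $\theta_n(v)$ with $|v|\le Cn^{1/10}$.

Conversely, if $|v|\le n^{1/20}$, then (4.11) gives
$$|\ln T_k(\theta_n(v))-\ln T_k(\theta_n)|\le Cn^{-9/20}\le\tfrac12k^{-2/5},\qquad k\le n.$$
So all candidates with $|v|\le n^{1/20}$ are accepted.

Put $\tilde v=J_n^{-1}Z_n=O_P(1)$. Since $n^{5/2}/\gamma_n\to\infty$, with probability tending to one $\theta_n(\tilde v)$ is defined and is a limit of accepted candidates. The selected candidate $\theta_n(\widehat v)$ then satisfies $\Lambda_n(\widehat v)\ge\Lambda_n(\tilde v)-1/n$. By (4.12),
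$$(\widehat v-\tilde v)^\top J_n(\widehat v-\tilde v)=o_P(1).$$
Thus $\widehat v\to\mathcal N(0,J^{-1})$ in distribution, and $n^{5/2}(1/\widehat\gamma_n-1/\gamma_n)\to\mathcal N(0,128)$. As $\gamma_n=o(n^{5/2})$, this implies $\widehat\gamma_n/\gamma_n\to1$ in probability, and (ii) follows. $\square$

### 4.4. Proof of Theorem 3.2

Passing to subsequences, we may assume that $n^{5/2}/p_n^2\to\rho\in[0,\infty]$. If $\rho=0$, the result follows from Theorem 3.1, since $\Psi(0)=1$. Assume $\rho>0$.

(a) *Upper bound.* Let $\theta_n\in\Theta(p_n)$ be arbitrary. Along further subsequences, we may treat the following three cases separately.

- If $r_0<q_n$, the error probability of $\widehat r_n$ tends to 0 by (3.2).
- If $r_0\ge q_n$ and $\gamma_n\le n^{7/6}$, it tends to 0 by (3.2) and Proposition 3.1(i), because $|\beta_0-\bar\beta|\le b/2<1/2$.
- If $\gamma_n>n^{7/6}$, we may assume that $n^{5/2}/\gamma_n^2\to\rho'\in[\rho,\infty]$ and $\beta_0-\bar\beta\to d\in[-b/2,b/2]$. By (3.2) and Proposition 3.1(ii), the error probability tends to
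$$\Phi\Big(-\frac{(1/2-d)\rho'}{\sqrt{128}}\Big)+\Phi\Big(-\frac{(1/2+d)\rho'}{\sqrt{128}}\Big).$$

The last expression is nondecreasing in $|d|$ and nonincreasing in $\rho'$, so it is at most $\Psi(\rho)$.

(b) *Lower bound.* Only $\rho<\infty$ needs proof. Fix $N\ge2$, and apply Lemma 4.6 at $\theta_n=(1,1,\gamma_n)$ with $\gamma_n=p_n-N+\frac12$. Let $e=J^{-1}(0,0,1)^\top/128$. Its last coordinate is 1, and $e^\top Je=1/128$.

For $m=j+\beta_\pm$ with $0\le j\le N$, put
$$v^{(m)}=n^{5/2}\Big(\frac1{\gamma_n+m}-\frac1{\gamma_n}\Big)e\ \longrightarrow\ -m\rho\,e.$$
For large $n$, the parameter $\theta_n(v^{(m)})$ belongs to $\Theta(p_n)$ and has $r_0=p_n-N+j$. Let $L_m=\exp\Lambda_n(v^{(m)})$. For any estimator, the average probability of success over these $2(N+1)$ parameters is at most
$$\frac1{N+1}\,\mathrm E_{\theta_n}\max_{0\le j\le N}\frac{L_{j+\beta_-}+L_{j+\beta_+}}2.\tag{4.14}$$

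Put $\lambda=\rho/\sqrt{128}$. By (4.12), the $L_m$ converge jointly in law to $\exp(m\lambda\zeta-m^2\lambda^2/2)$, with $\zeta$ standard normal. They and their limits are nonnegative with mean 1, so they are uniformly integrable. Hence (4.14) tends to $(N+1)^{-1}\int\max_jf_j$, where $f_j$ is the density of the equal mixture of $\mathcal N(j+\beta_-,\lambda^{-2})$ and $\mathcal N(j+\beta_+,\lambda^{-2})$.

The ratio $f_{j+1}/f_j$ is increasing, because both means of $f_{j+1}$ exceed both means of $f_j$. By symmetry it equals 1 at $j+\bar\beta+\frac12$. So, for $0<j<N$, the maximum is attained by $f_j$ exactly on the unit interval centered at $j+\bar\beta$. There $f_j$ has mass $1-\Psi(\rho)$. The limit of (4.14) is therefore at most $1-\Psi(\rho)+2/(N+1)$. Let $N\to\infty$. $\square$

### 4.5. Proof of Theorem 3.3

(i) Let $\gamma=p+\beta_-+\frac12$ and $\gamma'=\gamma-1$, and take $B$ from Lemma 4.1. Define
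$$\varphi_0=w_\gamma,\qquad\varphi_1(u)=\begin{cases}w_\gamma(u),&|u|\le B\sqrt n,\\w_{\gamma'}(u),&|u|>B\sqrt n.\end{cases}$$
If $C_\kappa$ is large enough, then $\gamma'\ge10n$ and, by (4.2),
$$1\le\frac{w_{\gamma'}(u)}{w_\gamma(u)}\le\exp\Big(\frac{B^4n^2}{8\gamma\gamma'}\Big)\le\kappa\qquad\text{for }|u|\le B\sqrt n.$$
So both densities satisfy A2.2, with $r_0=p$ and $r_0=p-1$ respectively.

For any $n$ distinct times, let $\Sigma_0,\Sigma_1,\Sigma'$ be the covariance matrices under $\varphi_0,\varphi_1,w_{\gamma'}$. Lemma 4.1(i) gives
$$0\le\Sigma_1-\Sigma_0\le e^{-n}\Sigma'\le\kappa e^{-n}\Sigma_1.$$
We may assume $\kappa e^{-n}\le1/2$, since otherwise the claim is trivial. Then $\Sigma_1\le2\Sigma_0$, and Lemma 4.2 applies to $(1-s)\varphi_0+s\varphi_1$ with $\lambda=2\kappa e^{-n}$. The two error probabilities of any estimator therefore add up to at least $1-2\kappa\sqrt n\,e^{-n}$.

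(ii) We compare two dilations of one finite difference, a device familiar from [8,3]. Let $k=2p_n+3$ and $m=\lfloor\sqrt{n/k}\rfloor$, so that $m\to\infty$. For $h\in\{1/n,m/n\}$, put
$$D(h)=\sum_{j=0}^k(-1)^j\binom kjX\Big(\frac1n+jh\Big).$$
Both variables are observed when $n$ is large. With $\alpha^2=2\gamma/\ell^2$, (4.1) shows that $\operatorname{Var}D(h)$ is within a factor $\kappa$ of
$$\sigma^2\alpha^{2\gamma}h^{2\gamma-1}F(\alpha h),\qquad F(\lambda)=\int\big(2\sin\tfrac v2\big)^{2k}(\lambda^2+v^2)^{-\gamma}dv.$$

Since $k\ge2\gamma$, the integrand of $F(0)$ is at least 1 for $\pi/2\le|v|\le2$. Hence $F(0)\ge2/3$. Since $k\ge\gamma+1$, splitting at $|v|=1$ gives
$$\int\big(2\sin\tfrac v2\big)^{2k}|v|^{-2\gamma-2}dv\le2+F(0)\le4F(0).$$
From $(1+\lambda^2/v^2)^{-\gamma}\ge1-\gamma\lambda^2/v^2$, we deduce
$$1-4\gamma\lambda^2\le F(\lambda)/F(0)\le1.$$
For both values of $h$ we have $\gamma\alpha^2h^2\le a^2k^2h^2/2\le a^2k/(2n)\to0$. By (4.5), uniformly under A2.2,
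$$\frac{\ln|D(m/n)|-\ln|D(1/n)|}{\ln m}=r_0+\beta_0+O_P\Big(\frac1{\ln m}\Big).$$
Since $\beta_0\in[\beta_-,\beta_+]$, the integer part of the left side equals $r_0$ with probability tending to one, uniformly. $\square$
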